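\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Cy}[Tm]{{\bf Corollary}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\numberwithin{equation}{section}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}

\begin{document}
\title[Sharp stability tests for linear stochastic systems]
{Sharp stability tests for linear stochastic systems in the white
noise setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider time-invariant systems given by a Wick convolution in the
scale of Hilbert spaces $\cH_k$ which defines the Kondratiev space.
Evaluating the Hermite transform of an $\cH_l$-valued impulse response
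at a point of a polydisk $\D_l$ gives a nonrandom system. We express
the exact $\ell_p$-$\ell_q$ gain in terms of such nonrandom systems.
In particular, the operator-theoretic BIBO criterion of Alpay and
Levanony is replaced by a scalar one, which does not need their
restriction on the indices. We then determine, for all
$1\le p\le q\le\infty$, the indices $k\ge l$ for which uniform
stability on $\D_l$ always implies stability in $\cH_k$. For BIBO
stability the condition is $k>l+1/2$. For $\ell_p$-$\ell_p$ stability
with $1<p<\infty$ and $p\ne2$ it is $k>l+1$, and for $p=2$ there is no
loss of index. The same thresholds hold in continuous time, for
continuous impulse responses.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

One of the first results of linear system theory states that a
convolution $y=h*u$ sends bounded inputs to bounded outputs (is BIBO
stable) exactly when $\sum_n|h_n|$ is finite. This sum is then the gain
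of the system. The question addressed here is what becomes of this
test when the impulse response is random.

A framework for the question was introduced by Alpay and Levanony
\cite{AL}. Their systems have the form
\begin{equation}\label{system}
y_n=\sum_{m\in\Z}h_{n-m}\lozenge u_m,\qquad n\in\Z,
\end{equation}
where $\lozenge$ is the Wick product. The impulse response and the
signals take values in the Kondratiev space, which is the union of an
increasing family of Hilbert spaces $(\cH_k,\|\cdot\|_k)$. Definitions
are recalled in Section \ref{sec2}; we allow $k$ to be any real number.

\begin{Dn}
Let $1\le p\le q\le\infty$. The gain $G_k^{p,q}(h)$ is the least
$M\in[0,\infty]$ such that
\begin{equation}\label{gain}
\big\|(\|y_n\|_k)_n\big\|_{\ell_q}\le
M\big\|(\|u_n\|_k)_n\big\|_{\ell_p}
\end{equation}
for all finitely supported $\cH_k$-valued inputs. The system is
$\ell_p$-$\ell_q$ stable in $\cH_k$ if the gain is finite. BIBO
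stability is the case $p=q=\infty$.
\end{Dn}

Let $T_f$ be the operator $u\mapsto f\lozenge u$ in $\cH_k$. The BIBO
theorem \cite[Theorem 3.2]{AL} assumes that $h_n\in\cH_l$ with
$k>l+1$, so that V\r{a}ge's inequality applies. It shows that
$G_k^{\infty,\infty}(h)\le M$ if and only if
\begin{equation}\label{ALtest}
\sum_{n\in\Z}\|T_{h_n}^*v\|_k\le M
\quad\text{for every unit vector }v\in\cH_k.
\end{equation}
The same paper treats the pairs $(p,q)=(1,2)$ and $(2,2)$ and, in
continuous time, the pairs $(\infty,\infty)$, $(2,2)$ and $(2,\infty)$.

Condition \eqref{ALtest} involves adjoint operators and the whole unit
sphere of $\cH_k$. We look for conditions on the values of functions.
The Hermite transform turns $f\in\cH_k$ into an analytic function
$f(z)$ on the polydisk
\[
\D_k=\big\{z=(z_1,z_2,\ldots)\text{ finitely supported}\,:\,
|z_j|<(2j)^{-k/2}\text{ for all }j\big\}.
\]
Each point $z$ thus gives a nonrandom impulse response
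$h(z)=(h_n(z))_{n\in\Z}$, which we call the system {\sl frozen} at $z$.
Our first result gives the BIBO gain in these terms. Its hypothesis
$h_n\in\cH_k$ is necessary for stability, as one sees by taking a unit
impulse as input.

\begin{Tm}\label{bibo}
Let $k\in\R$, $M>0$, and $h_n\in\cH_k$ for all $n$. Set
$E=\{n:h_n\ne0\}$. Then $G_k^{\infty,\infty}(h)\le M$ if and only if
there are numbers $\lambda_n>0$, $n\in E$, such that
\begin{equation}\label{weights}
\sum_{n\in E}\lambda_n\le M\qquad\text{and}\qquad
\sum_{n\in E}\frac{|h_n(z)|^2}{\lambda_n}\le M
\quad\text{for all }z\in\D_k.
\end{equation}
\end{Tm}

One would prefer to dispense with the weights, and simply to apply the
classical test to each frozen system. For a scalar sequence $a$, let
$\|a\|_{p\to q}\in[0,\infty]$ be the norm of $x\mapsto a*x$ from
$\ell_p$ to $\ell_q$, computed on finitely supported $x$. For an
$\cH_l$-valued $h$ we define the {\sl frozen gain}
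\[
F_l^{p,q}(h)=\sup_{z\in\D_l}\|h(z)\|_{p\to q}.
\]
Our main theorem tells exactly for which $k\ge l$ the finiteness of
$F_l^{p,q}$ forces that of $G_k^{p,q}$. With $1/p+1/p'=1$, set
\[
\theta=\theta(p,q)=
\begin{cases}
0&\text{if } p\le2\le q,\\
1-q/2&\text{if } p=1,\ q<2,\\
1-p'/2&\text{if } p>2,\ q=\infty,\\
1&\text{if } 1<p\le q<2\ \text{ or }\ 2<p\le q<\infty,
\end{cases}
\]
and
\[
\gamma=\max\Big\{\frac1q-\frac12,\ \frac12-\frac1p,\ 0\Big\},
\qquad
A(t)=\prod_{j=1}^\infty\frac{1}{1-(2j)^{-t}}\quad(t>0).
\]
The number $A(t)$ is the constant which appears in V\r{a}ge's
inequality. It is finite if and only if $t>1$.

\begin{Tm}\label{main}
Let $1\le p\le q\le\infty$ and $l\in\R$.

$(a)$ If $\theta=0$, then for every $\cH_l$-valued $h$ and every
$k\ge l$,
\[
G_k^{p,q}(h)=F_k^{p,q}(h)\le F_l^{p,q}(h).
\]

$(b)$ If $\theta>0$, then for every $\cH_l$-valued $h$ and every
$k>l+\theta$,
\begin{equation}\label{upper}
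G_k^{p,q}(h)\le A\Big(\frac{k-l}{\theta}\Big)^{\gamma}F_l^{p,q}(h).
\end{equation}

$(c)$ If $\theta>0$, there is a causal $h$ such that
$F_l^{p,q}(h)\le1$ and $G_k^{p,q}(h)=\infty$ for every $k\le l+\theta$.
Its terms can be taken to be polynomials of degree at most $3$, and of
degree at most $1$ when $\theta=1$.

$(d)$ If $\theta=1$ and $k>l+1$, the best constant in \eqref{upper} is
at least $A(k-l)^\gamma/\big(6\sqrt{\max(p',q)}\big)$.
\end{Tm}

For BIBO stability we have $\theta=\gamma=1/2$, and \eqref{upper} reads
\[
G_k^{\infty,\infty}(h)\le A\big(2(k-l)\big)^{1/2}
\sup_{z\in\D_l}\sum_{n\in\Z}|h_n(z)|,\qquad k>l+\tfrac12 .
\]
Thus the classical test is valid beyond the range $k>l+1$ of
V\r{a}ge's inequality, and it fails at $k=l+1/2$. Along the diagonal
$p=q$ the threshold is discontinuous. It equals $1/2$ for $p=1$ and
$p=\infty$, it vanishes for $p=2$, and it equals $1$ for every other
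$p$.

We now place these results with respect to earlier work. The theory of
\cite{AL} was continued in \cite{ALP} for state space equations. It was
extended in \cite{AS1}, \cite{AS2} to other algebras with a V\r{a}ge
type inequality, and \cite{AS2} studies the associated Wiener algebra
of norm summable sequences. For general systems with infinite
dimensional input and output spaces, Arora and Wierzba \cite{AW} show
that norm integrability of the impulse response is not necessary for
BIBO stability, and that uniform stability of all derived scalar
systems is not sufficient.

The closest results come from Banach space theory. We show in Theorem
\ref{square} that the gain is the $\ell^2$-bound, in the sense of
\cite[Definition 4.1]{KVW}, of the family of frozen systems. Once this
is known, Theorem \ref{main}$(a)$ is an instance of
\cite[Proposition 4.5]{KVW}. Likewise, Theorem \ref{bibo} becomes a
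form of Pietsch's domination theorem; compare \cite[Lemma 4.8]{KVW} and
\cite[Chapter 2]{DJT}. That a loss $k-l>1$ is enough can be obtained
from the work of Hyt\"onen and Veraar \cite[Proposition 4.1]{HV} when
$1<p\le q<\infty$, and from the point evaluation estimate of Cole and
Gamelin \cite{CG} in the BIBO case. We use both ideas in Section
\ref{sec4}. The related problem of absolute convergence of
vector-valued power series and Dirichlet series is studied in
\cite{DGMP}, \cite{CDS}. To the best of our knowledge, the thresholds
$0<\theta<1$ in part $(b)$, and the sharpness statements $(c)$ and
$(d)$, are new.

There are six further sections. Section \ref{sec2} fixes the notation.
In Section \ref{sec3} we compute the gain, and prove Theorem \ref{bibo}
and part $(a)$ of Theorem \ref{main}. Part $(b)$ is proved in Section
\ref{sec4}, and parts $(c)$ and $(d)$ in Section \ref{sec5}. Section
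\ref{sec6} deals with Gaussian impulse responses, and Section
\ref{sec7} with continuous time.

\section{The white noise space setting}\label{sec2}

We follow \cite{HOUZ} and \cite{AL}. Let $\ell$ be the set of finitely
supported sequences $\alpha=(\alpha_1,\alpha_2,\ldots)$ of nonnegative
integers, and let $(H_\alpha)_{\alpha\in\ell}$ be the Hermite basis of
the white noise space. For $k\in\R$, the space $\cH_k$ consists of the
formal sums $f=\sum_\alpha f_\alpha H_\alpha$, with $f_\alpha\in\C$,
for which
\[
\|f\|_k^2=\sum_{\alpha\in\ell}|f_\alpha|^2(2\N)^{-k\alpha}<\infty,
\qquad (2\N)^{\alpha}=\prod_j(2j)^{\alpha_j}.
\]
The Wick product is given by $H_\alpha\lozenge H_\beta=H_{\alpha+\beta}$.
We identify $f$ with its Hermite transform
$\sum_\alpha f_\alpha z^\alpha$. The Wick product is then the product
of formal power series. Each of its coefficients depends on only
finitely many coefficients of the factors. Polynomials lie in every
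$\cH_k$ and are ordinary random variables. Those of degree at most one
are Gaussian.

We view $\C^N$ as the set of sequences which vanish after the $N$-th
place. By the Cauchy-Schwarz inequality, the series of $f\in\cH_k$
converges absolutely on $\D_k$, and its sum is analytic on
$\D_k\cap\C^N$ for each $N$.

The substitution $z_j\mapsto(2j)^{-t/2}z_j$ preserves Wick products and
degrees, and maps $\cH_k$ isometrically onto $\cH_{k-t}$. It turns
$G_k^{p,q}$ and $F_k^{p,q}$ into $G_{k-t}^{p,q}$ and $F_{k-t}^{p,q}$,
for all $k$ at once. Hence one index can always be taken equal to $0$.
We refer to this as {\sl rescaling}.

Let $\D^N$ be the open unit polydisk, and let $\sigma$ be the
normalized Haar measure on the torus $\T^N$. The elements of $\cH_0$
which depend only on the first $N$ variables form the Hardy space
${\mathbf H}_2(\D^N)$. For $z\in\D^N$ set
\[
K(z)=\prod_{j=1}^N\frac1{1-|z_j|^2},\qquad
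\varphi_z(w)=K(z)^{-1/2}\prod_{j=1}^N\frac1{1-\overline{z_j}w_j}.
\]
Real powers of $\varphi_z$ are defined with the principal branch in
each factor, and are analytic near the closed polydisk. We have
$\varphi_z(z)=K(z)^{1/2}$, and $|\varphi_z|^2$ is the Poisson kernel at
$z$. Cauchy's formula reads
\begin{equation}\label{cauchy}
\int_{\T^N}g\,\overline{\varphi_z}\,d\sigma=K(z)^{-1/2}g(z),
\qquad g\in{\mathbf H}_2(\D^N).
\end{equation}
If $g$ is analytic near the closed polydisk and $1\le q<\infty$, then
\begin{equation}\label{point}
|g(z)|^q\le K(z)\int_{\T^N}|g|^q\,d\sigma .
\end{equation}
This estimate, for which see \cite{CG}, follows by applying the Poisson
formula and Jensen's inequality to $g\varphi_z^{-2/q}$. Note also that
\begin{equation}\label{KA}
\sup_{z\in\D_t}K(z)=A(t),\qquad t>0.
\end{equation}

For scalar sequences, $\|\cdot\|_p$ is the $\ell_p$ norm, and $\tau_t$
is the delay by $t$ units. For a finite family
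${\mathbf x}=(x_1,\ldots,x_L)$ of scalar sequences we write
\[
\|{\mathbf x}\|_{p,2}=\Big\|\Big(\sum_{i=1}^L|x_i|^2\Big)^{1/2}\Big\|_p .
\]
Points of a polydisk are numbered by superscripts, and are multiplied
coordinatewise. We set $e(t)=\exp(2\pi\sqrt{-1}\,t)$.

\section{The exact gain and BIBO stability}\label{sec3}

We first check that nothing is lost by defining the gain on finitely
supported inputs.

\begin{La}\label{uncond}
Let $M=G_k^{p,q}(h)<\infty$. For every $u\in\ell_p(\Z,\cH_k)$ the series
\eqref{system} converge unconditionally in $\cH_k$, and \eqref{gain}
holds.
\end{La}

\noindent{\bf Proof:} Fix $n$. Every finite sum
$\sum\pm h_{n-m}\lozenge u_m$ has norm at most $M\|u\|$. If the series
did not converge unconditionally, there would be $\epsilon>0$ and
infinitely many disjoint finite blocks of terms whose sums have norm at
least $\epsilon$. Attach signs to $J$ of these blocks, and average the
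squared norm of the total over the signs. This gives
$J\epsilon^2\le M^2\|u\|^2$ for all $J$, which is impossible.
Inequality \eqref{gain} follows by truncating $u$ and using Fatou's
lemma. \qed

\begin{Tm}\label{square}
Let $h_n\in\cH_k$ for all $n$. Then $G_k^{p,q}(h)$ is the least
$R\in[0,\infty]$ such that
\begin{equation}\label{sq}
\big\|\big(h(z^i)*x_i\big)_{i=1}^L\big\|_{q,2}\le R\,\|{\mathbf x}\|_{p,2}
\end{equation}
for all $L$, all $z^1,\ldots,z^L\in\D_k$, and all finitely supported
scalar sequences $x_1,\ldots,x_L$.
\end{Tm}

When $h$ has a single nonzero term $f$, the theorem says that
\begin{equation}\label{mult}
\|T_f\|=\sup_{z\in\D_k}|f(z)|.
\end{equation}
This is the polydisk form of the multiplier theorem of Hedenmalm,
Lindqvist and Seip \cite{HLS}.

\medskip
\noindent{\bf Proof of Theorem \ref{square}:} By rescaling we take
$k=0$. Let $R$ be the least constant in \eqref{sq}.

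\medskip
STEP 1: {\sl We have $R\le G_0^{p,q}(h)$.}

\medskip
Choose $N$ such that all the $z^i$ lie in $\D^N$, and set
$\psi_i(w)=w_{N+i}\varphi_{z^i}(w)$. These series are orthonormal in
$\cH_0$. Their coefficients are absolutely summable, and so
$g\lozenge\psi_i\in\cH_0$ for all $g\in\cH_0$. We claim that
\[
\langle g\lozenge\psi_i,\psi_j\rangle_0=
\begin{cases}g(z^i)&\text{if }i=j,\\ 0&\text{if }i\ne j.\end{cases}
\]
If $i\ne j$, every monomial of $g\lozenge\psi_i$ contains $w_{N+i}$,
and no monomial of $\psi_j$ does. If $i=j$, only the restriction of $g$
to $\D^N$ contributes, and \eqref{cauchy} applied to $g\varphi_{z^i}$
gives the value $g(z^i)$.

Now take the input $u_m=\sum_ix_i(m)\psi_i$. Its norm in
$\ell_p(\Z,\cH_0)$ is $\|{\mathbf x}\|_{p,2}$, and the output satisfies
$\langle y_n,\psi_i\rangle_0=(h(z^i)*x_i)(n)$. The step follows from
Bessel's inequality.

\medskip
STEP 2: {\sl We have $G_0^{p,q}(h)\le R$.}

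\medskip
Let $\Phi_N$ be the product Fej\'er kernel on $\T^N$, with Fourier
coefficients $\prod_j(1-|\alpha_j|/N)_+$, and let $t_N=1-1/N$. When all
$|z_j|\le1$, set
\[
h_n^N(z)=\int_{\T^N}h_n(t_Nw_1z_1,\ldots,t_Nw_Nz_N,0,\ldots)
\Phi_N(w)\,d\sigma(w).
\]
This is a polynomial in $z_1,\ldots,z_N$ of degree less than $N$ in
each variable. Its coefficients tend to those of $h_n$ as
$N\to\infty$. Since $\Phi_N\,d\sigma$ is a probability measure,
Minkowski's inequality shows that $h^N$ satisfies \eqref{sq} at all
points whose coordinates have modulus at most one.

Let $u$ be a finitely supported input. Let $u^N_m$ be the part of $u_m$
which involves only $z_1,\ldots,z_N$, with degree less than $N$ in
each, and let $y^N$ be the response of $h^N$ to $u^N$. For a polynomial
$f$ in these variables, of degree less than $2N$ in each, $\|f\|_0^2$
is the mean of $|f|^2$ over the points $z^i\in\T^N$ whose coordinates
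are $2N$-th roots of unity. Apply \eqref{sq} to $h^N$, to these points,
and to $x_i=u^N(z^i)$. Since $y^N(z^i)=h^N(z^i)*x_i$, we get
\[
\|y^N\|_{\ell_q(\Z,\cH_0)}\le R\|u^N\|_{\ell_p(\Z,\cH_0)}
\le R\|u\|_{\ell_p(\Z,\cH_0)}.
\]
Each coefficient of $y_n^N$ tends to the corresponding coefficient of
$y_n$, and Fatou's lemma ends the proof. \qed

\begin{Cy}\label{cor}
Let $h_n\in\cH_k$ for all $n$.

$(i)$ $F_k^{p,q}(h)\le G_k^{p,q}(h)$, and
$G_{k_1}^{p,q}(h)\le G_k^{p,q}(h)$ for $k_1\ge k$.

$(ii)$ $G_k^{p,q}(h)=G_k^{q',p'}(h)$ and $F_k^{p,q}(h)=F_k^{q',p'}(h)$.

$(iii)$ If $p\le2\le q$, then $G_k^{p,q}(h)=F_k^{p,q}(h)$.

$(iv)$ For $q<\infty$ we have
$F_k^{1,q}(h)=\sup_{z\in\D_k}\|h(z)\|_q$ and
\begin{equation}\label{p1}
G_k^{1,q}(h)=\sup\Big(\sum_{n\in\Z}
\Big(\sum_i\mu_i|h_n(z^i)|^2\Big)^{q/2}\Big)^{1/q}.
\end{equation}
The supremum is over finite families of points $z^i\in\D_k$ and of
weights $\mu_i\ge0$ with $\sum_i\mu_i=1$.
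\end{Cy}

\noindent{\bf Proof:} For $(i)$, take $L=1$ in \eqref{sq}, and note
that $\D_{k_1}\subset\D_k$. By duality, \eqref{sq} is equivalent to
\begin{equation}\label{bilinear}
\Big|\sum_i\big(h(z^i)*x_i*v_i\big)(0)\Big|\le
R\,\|{\mathbf x}\|_{p,2}\|{\mathbf v}\|_{q',2}
\end{equation}
for all finitely supported ${\mathbf x}$ and ${\mathbf v}$. The left
side is symmetric in ${\mathbf x}$ and ${\mathbf v}$. This gives
$(ii)$, the frozen gain being the case $L=1$. If $p\le2\le q$ and
$F=F_k^{p,q}(h)$, two uses of Minkowski's inequality give
\begin{align*}
\big\|(h(z^i)*x_i)_i\big\|_{q,2}
&\le\Big(\sum_i\|h(z^i)*x_i\|_q^2\Big)^{1/2}\\
&\le F\Big(\sum_i\|x_i\|_p^2\Big)^{1/2}\le F\|{\mathbf x}\|_{p,2},
\end{align*}
whence $(iii)$. Finally let $p=1$. By the triangle inequality and
time-invariance it is enough to test \eqref{sq} on families supported
at time $0$. This gives $(iv)$, with $\mu_i=|x_i(0)|^2$. \qed

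\medskip
Part $(a)$ of Theorem \ref{main} follows from $(iii)$, since
$\D_k\subset\D_l$ for $k\ge l$.

\medskip
\noindent{\bf Proof of Theorem \ref{bibo}:} By $(ii)$,
$G_k^{\infty,\infty}(h)$ is given by \eqref{p1} with $q=1$. Assume
\eqref{weights}, and let $t_n=\sum_i\mu_i|h_n(z^i)|^2$. Then
\[
\sum_{n\in E}\sqrt{t_n}\le\Big(\sum_{n\in E}\lambda_n\Big)^{1/2}
\Big(\sum_{n\in E}\frac{t_n}{\lambda_n}\Big)^{1/2}\le M,
\]
and so the gain is at most $M$.

Conversely, assume that the gain is at most $M$, and let $E_0\subset E$
be finite. Let $C$ be the closed convex hull of the vectors
$(|h_n(z)|^2)_{n\in E_0}$, $z\in\D_k$. By \eqref{p1}, the function
$\Psi(t)=\sum_{n\in E_0}\sqrt{t_n}$ is at most $M$ on $C$. Hence $C$ is
compact, and $\Psi$ attains its maximum at some $t^*\in C$. Suppose
that $t_n^*=0$ for some $n\in E_0$, and choose $t\in C$ with $t_n>0$.
For small $\epsilon>0$ we would have
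\[
\Psi\big((1-\epsilon)t^*+\epsilon t\big)\ge
\sqrt{1-\epsilon}\,\Psi(t^*)+\sqrt{\epsilon t_n}>\Psi(t^*).
\]
So all the $t_n^*$ are positive. Differentiating $\Psi$ at $t^*$ in the
direction of an arbitrary $t\in C$, we obtain
\[
\sum_{n\in E_0}\frac{t_n}{\sqrt{t_n^*}}\le\Psi(t^*)\le M .
\]
Thus the numbers $\lambda_n=\sqrt{t_n^*}$ satisfy \eqref{weights} with
$E_0$ in place of $E$. In particular
$0<M^{-1}\sup_{\D_k}|h_n|^2\le\lambda_n\le M$, and these bounds do not
depend on $E_0$. Let $E_0$ increase to $E$, and pass to a subsequence
along which every $\lambda_n$ converges. The limits satisfy
\eqref{weights}. \qed

\medskip
For a nonrandom system one can take $\lambda_n=|h_n|$, and Theorem
\ref{bibo} is the classical criterion.

\section{From frozen stability to stochastic stability}\label{sec4}

\noindent{\bf Proof of Theorem \ref{main}$(b)$:} By rescaling and
Corollary \ref{cor}$(ii)$ we may assume that $l=0$ and $p\le q<2$. Thus
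$\gamma=1/q-1/2$. We may also assume that $F=F_0^{p,q}(h)$ is finite.

\medskip
STEP 1: {\sl For a scalar sequence $a$ and a finitely supported family
${\mathbf x}$,}
\begin{equation}\label{MZ}
\|(a*x_i)_i\|_{q,2}\le\|a\|_{p\to q}\|{\mathbf x}\|_{p,2}.
\end{equation}

This is the Marcinkiewicz-Zygmund inequality. We recall why the
constant is one. Let $X=\sum_i\xi_ix_i$, where the $\xi_i$ are
independent standard complex Gaussian variables, and let
$c=({\mathbb E}|\xi_1|^q)^{1/q}$. Then
\[
c\,\|(a*x_i)_i\|_{q,2}=({\mathbb E}\|a*X\|_q^q)^{1/q}
\le\|a\|_{p\to q}({\mathbb E}\|X\|_p^q)^{1/q}.
\]
Since $p\le q$, Minkowski's inequality bounds the last factor by
$c\,\|{\mathbf x}\|_{p,2}$.

\medskip
STEP 2: {\sl If $k>1$, then $G_k^{p,q}(h)\le A(k)^\gamma F$.}

\medskip
We verify \eqref{bilinear}. As in the proof of
\cite[Proposition 4.1]{HV}, we split a representing kernel into two
factors, one for ${\mathbf x}$ and one for ${\mathbf v}$. Let
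$z^1,\ldots,z^L\in\D_k\cap\C^N$, and choose $t<1$ such that all the
points $z^i/t$ are still in $\D_k$. Write $\varphi_i=\varphi_{z^i/t}$
and $K_i=K(z^i/t)$, so that $K_i\le A(k)$. Apply \eqref{cauchy} to the
function $w\mapsto h_n(tw)\varphi_i(w)^{2/q'}$. Since
$1/2-1/q'=\gamma$, we get
\[
h_n(z^i)=K_i^\gamma\int_{\T^N}h_n(tw)\,\overline{\varphi_i(w)}\,
\varphi_i(w)^{2/q'}\,d\sigma(w).
\]
Set $x_i^w=\overline{\varphi_i(w)}\,x_i$ and
$v_i^w=K_i^\gamma\varphi_i(w)^{2/q'}v_i$. As $tw\in\D_0$, inequality
\eqref{MZ} gives
\begin{align*}
\Big|\sum_i\big(h(z^i)*x_i*v_i\big)(0)\Big|
&=\Big|\int_{\T^N}\sum_i\big(h(tw)*x_i^w*v_i^w\big)(0)\,d\sigma(w)\Big|\\
&\le F\int_{\T^N}\|{\mathbf x}^w\|_{p,2}\,\|{\mathbf v}^w\|_{q',2}
\,d\sigma(w).
\end{align*}
Each $\varphi_i$ has norm one in ${\mathbf L}_2(\sigma)$, and $p\le2$.
By Minkowski's inequality, the function
$w\mapsto\|{\mathbf x}^w\|_{p,2}$ therefore has norm at most
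$\|{\mathbf x}\|_{p,2}$ in ${\mathbf L}_2(\sigma)$. Each
$\varphi_i^{2/q'}$ has norm one in ${\mathbf L}_{q'}(\sigma)$, and
$q'\ge2$. The triangle inequality in ${\mathbf L}_{q'/2}(\sigma)$ gives,
for every $n$,
\[
\Big\|\Big(\sum_i|v_i^w(n)|^2\Big)^{1/2}\Big\|_{{\mathbf L}_{q'}(\sigma)}
\le A(k)^\gamma\Big(\sum_i|v_i(n)|^2\Big)^{1/2}.
\]
Hence $w\mapsto\|{\mathbf v}^w\|_{q',2}$ has norm at most
$A(k)^\gamma\|{\mathbf v}\|_{q',2}$ in ${\mathbf L}_{q'}(\sigma)$, and
so also in ${\mathbf L}_2(\sigma)$. The Cauchy-Schwarz inequality now
yields \eqref{bilinear} with $R=A(k)^\gamma F$.

This settles the case $p>1$. In the remaining steps $p=1$,
$\theta=1-q/2$ and $k>\theta$.

\medskip
STEP 3: {\sl The numbers $M_n=\sup_{z\in\D_{k/\theta}}|h_n(z)|$
satisfy}
\begin{equation}\label{Mn}
\sum_{n\in\Z}M_n^q\le A(k/\theta)F^q.
\end{equation}

For $n$ in a finite set, choose arbitrary points
$z^n\in\D_{k/\theta}$. Choose $N$ and $t<1$ such that all the $z^n/t$
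lie in $\D_{k/\theta}\cap\C^N$. By \eqref{point}, \eqref{KA} and
Corollary \ref{cor}$(iv)$,
\[
\sum_n|h_n(z^n)|^q\le A(k/\theta)\int_{\T^N}\sum_n|h_n(tw)|^q\,d\sigma(w)
\le A(k/\theta)F^q .
\]
Taking suprema gives \eqref{Mn}.

\medskip
STEP 4: {\sl We interpolate between $\D_0$ and $\D_{k/\theta}$.}

\medskip
Let $z^i\in\D_k\cap\C^N$ and $\mu_i$ be as in \eqref{p1}. Write
$z_j^i=(2j)^{-k/2}w_j^i$, with $w^i\in\D^N$. For $\zeta$ in the strip
$0\le\operatorname{Re}\zeta\le1$, define the point $z^i(\zeta)$ by
\[
z^i_j(\zeta)=(2j)^{-k\zeta/(2\theta)}w_j^i .
\]
It stays in a compact subset of $\D^N$, it belongs to $\D_{k/\theta}$
when $\operatorname{Re}\zeta=1$, and $z^i(\theta)=z^i$. In particular
$h_n(z^i(\zeta))$ is bounded and analytic on the strip.

The harmonic measure of the strip at the point $\theta$ has the form
$(1-\theta)\nu_0+\theta\nu_1$, where $\nu_0$ and $\nu_1$ are
probability measures on the lines $\operatorname{Re}\zeta=0$ and
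$\operatorname{Re}\zeta=1$. We use the subharmonicity of
$\log|h_n(z^i(\zeta))|$, the identity $2(1-\theta)=q$, and Jensen's
inequality, to obtain
\begin{align*}
|h_n(z^i)|^2&\le M_n^{2\theta}
\exp\int\log|h_n(z^i(\zeta))|^q\,d\nu_0(\zeta)\\
&\le M_n^{2\theta}\int|h_n(z^i(\zeta))|^q\,d\nu_0(\zeta).
\end{align*}
Let $b_n=\sum_i\mu_i\int|h_n(z^i(\zeta))|^q\,d\nu_0(\zeta)$. Since
$z^i(\zeta)\in\D_0$, we have $\sum_nb_n\le F^q$. By H\"older's
inequality and \eqref{Mn},
\begin{align*}
\sum_n\Big(\sum_i\mu_i|h_n(z^i)|^2\Big)^{q/2}
&\le\sum_nM_n^{q\theta}b_n^{1-\theta}\\
&\le\Big(\sum_nM_n^q\Big)^\theta\Big(\sum_nb_n\Big)^{1-\theta}
\le A(k/\theta)^\theta F^q .
\end{align*}
Since $\theta/q=\gamma$, formula \eqref{p1} gives \eqref{upper}. \qed

\section{Sharpness of the thresholds}\label{sec5}

We now prove parts $(c)$ and $(d)$ of Theorem \ref{main}. As before we
may assume that $l=0$ and $p\le q<2$. We drop the superscripts $p,q$,
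and set $s=1/\gamma$. Thus
\[
2\le s<\infty,\qquad \frac1q=\frac12+\frac1s .
\]
A {\sl finite system of degree $d$} is a finitely supported impulse
response whose terms are polynomials of degree at most $d$.

\begin{La}\label{glue}
Suppose that $G_\theta/F_0$ is unbounded on the nonzero finite systems
of degree $d$. Then there is a causal $h$, whose terms are polynomials
of degree at most $d$, with $F_0(h)\le1$ and $G_k(h)=\infty$ for all
$k\le\theta$.
\end{La}

\noindent{\bf Proof:} For $\nu\ge1$, choose a finite system $h^\nu$ of
degree $d$ with $F_0(h^\nu)\le1$, and a finitely supported input
$u^\nu$ of norm one in $\ell_p(\Z,\cH_\theta)$, such that the output has
norm larger than $4^\nu$. After delays, both are supported in
$[0,b_\nu]$, where $(b_\nu)$ is an increasing sequence of integers. Set
$t_1=0$, $t_{\nu+1}=t_\nu+2b_{\nu+1}+1$, and
\[
h=\sum_{\nu\ge1}2^{-\nu}\tau_{t_\nu}h^\nu .
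\]
The summands have disjoint supports, and $F_0(h)\le1$. The response of
the $\nu$-th summand to $u^\nu$ is supported in $[t_\nu,t_\nu+2b_\nu]$,
and the responses of the other summands vanish there. Hence
$G_\theta(h)\ge2^\nu$ for every $\nu$. The case $k<\theta$ follows from
Corollary \ref{cor}$(i)$. \qed

\medskip
We begin with $p=1$, which by duality includes BIBO stability. We need
the following consequence of the theorem of Bennett, Goodman and Newman
\cite{BGN} on random matrices. {\sl For $2\le s<\infty$ there is a
constant $C_s$ such that, for all $L$ and $N$, some $L\times N$ matrix
$(\epsilon_{nj})$ with entries $\pm1$ satisfies}
\begin{equation}\label{BGN}
\Big(\sum_{n=1}^L\Big|\sum_{j=1}^N\epsilon_{nj}\omega_j\Big|^s\Big)^{1/s}
\le C_s\max\{N^{1/2},L^{1/s}\}\,\|\omega\|_2,\qquad\omega\in\C^N .
\end{equation}

\begin{Pn}\label{edge}
Let $p=1$, $1\le q<2$ and $\theta=1-q/2$. There is $c_q>0$ such that,
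for every $J\ge1$, some finite system of degree $3$ satisfies
\[
F_0(h)\le C_s\qquad\text{and}\qquad G_\theta(h)\ge c_q(J+1)^{\theta/2}.
\]
\end{Pn}

At the critical index the powers of the dimension cancel exactly. The
factor which remains comes from the $J+1$ ways of writing $2^J$ as a
product of two powers of two.

\medskip
\noindent{\bf Proof of Proposition \ref{edge}:} We split the variables
into three families,
\[
\xi_j=z_{3j},\qquad\eta_j=z_{3j-1},\qquad\omega_j=z_{3j-2}.
\]
A finitely supported point lies in $\D_\theta$ as soon as
\begin{equation}\label{inside}
|\xi_j|,\ |\eta_j|,\ |\omega_j|<(6j)^{-\theta/2}\qquad\text{for all }j.
\end{equation}
Let $L=(J+1)2^J$. We identify the times $n=1,\ldots,L$ with the pairs
of integers $(b,c)$ such that $0\le b<2^J$ and $0\le c\le J$.

\medskip
STEP 1: {\sl There are quadratic polynomials $g_n(\xi,\eta)$ with
$\sum_n|g_n|^2\le1$ on $\D_0$, such that each $g_n$ takes the value
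$12^{-\theta}2^{-J\theta/2}$ at some point satisfying \eqref{inside}.}

\medskip
Let $B_i=\{j:2^i\le j<2^{i+1}\}$. For $0\le a<2^i$ set
\[
\Lambda_{i,a}(\xi)=2^{-i}\sum_{j\in B_i}e(-aj/2^i)\,\xi_j .
\]
By Parseval's identity, on $\D_0$ we have
\begin{equation}\label{pars}
\sum_a|\Lambda_{i,a}(\xi)|^2=2^{-i}\sum_{j\in B_i}|\xi_j|^2\le1 .
\end{equation}
For $0\le i\le J$, write $b=a_i+2^ia_i'$ with $0\le a_i<2^i$ and
$0\le a_i'<2^{J-i}$. For each fixed $i$, this is a bijection between
the values of $b$ and the pairs $(a_i,a_i')$. Define
\[
g_{(b,c)}(\xi,\eta)=\frac1{J+1}\sum_{i=0}^Je\Big(\frac{-ci}{J+1}\Big)
\Lambda_{i,a_i}(\xi)\,\Lambda_{J-i,a_i'}(\eta).
\]
Parseval's identity in the index $c$, followed by \eqref{pars}, gives
\[
\sum_{b,c}|g_{(b,c)}|^2=\frac1{J+1}\sum_{i=0}^J\sum_b
|\Lambda_{i,a_i}(\xi)|^2\,|\Lambda_{J-i,a_i'}(\eta)|^2\le1 .
\]
Now fix $(b,c)$. For $0\le i\le J$ put
\begin{align*}
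\xi_j&=(12\cdot2^i)^{-\theta/2}\,
e\Big(\frac{a_ij}{2^i}+\frac{ci}{J+1}\Big),&& j\in B_i,\\
\eta_j&=(12\cdot2^{J-i})^{-\theta/2}\,
e\Big(\frac{a_i'j}{2^{J-i}}\Big),&& j\in B_{J-i},
\end{align*}
and let the other coordinates vanish. Since $6j<12\cdot2^i$ on $B_i$,
condition \eqref{inside} holds. At this point each of the $J+1$ terms
averaged in $g_{(b,c)}$ equals $12^{-\theta}2^{-J\theta/2}$.

\medskip
STEP 2: {\sl There are linear forms $f_n(\omega)$ with
$\sum_n|f_n|^s\le C_s^s$ on $\D_0$, such that each $f_n$ is at least
$24^{-\theta/2}L^{-\theta\gamma}$ at some point satisfying
\eqref{inside}.}

\medskip
Let $N=\lceil L^{2\gamma}\rceil$, so that $L^{1/s}\le N^{1/2}$ and
$N\le2L^{2\gamma}$. With the matrix of \eqref{BGN}, set
\[
f_n(\omega)=\frac1N\sum_{j=1}^N\epsilon_{nj}\omega_j .
\]
The first claim follows from \eqref{BGN}, since
$\sum_{j\le N}|\omega_j|^2\le N$ on $\D_0$. For the second, take
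$\omega_j=(12N)^{-\theta/2}\epsilon_{nj}$ for $j\le N$, and
$\omega_j=0$ otherwise. Then $f_n(\omega)=(12N)^{-\theta/2}$.

\medskip
STEP 3: {\sl The system $h_n=g_nf_n$, $1\le n\le L$, has the required
properties.}

\medskip
H\"older's inequality gives $\|h(z)\|_q\le C_s$ on $\D_0$, that is,
$F_0(h)\le C_s$. The two factors of $h_n$ depend on different
variables. Hence for each $n$ there is $z^n\in\D_\theta$ with
\[
|h_n(z^n)|\ge c_q\,2^{-J\theta/2}L^{-\theta\gamma},
\qquad c_q=12^{-\theta}24^{-\theta/2}.
\]
Use these points in \eqref{p1}, with equal weights $1/L$, and keep only
the point $z^n$ in the $n$-th inner sum. We obtain
\[
G_\theta(h)\ge L^{1/q-1/2}\min_n|h_n(z^n)|
\ge c_q\,2^{-J\theta/2}L^{\gamma(1-\theta)} .
\]
Finally $\gamma(1-\theta)=(\theta/q)(q/2)=\theta/2$, and
$2^{-J}L=J+1$. \qed

\medskip
We turn to $p>1$. We use Khintchine's inequality
\cite[Chapter 1]{DJT} in the following form, obtained by
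symmetrization. If $\chi_1,\ldots,\chi_L$ are independent centered
random variables of modulus one, then
\begin{equation}\label{khin}
\Big({\mathbb E}\Big|\sum_jd_j\chi_j\Big|^t\Big)^{1/t}
\le2\sqrt t\,\|d\|_2,\qquad2\le t<\infty,\quad d\in\C^L.
\end{equation}
The next lemma separates a signal into independent frequencies, and
gives each of them its own delay. Devices of this kind are familiar in
the theory of Fourier multipliers.

\begin{La}\label{bank}
Let $1<p\le q<2$ and $L\ge1$. There are nonzero finitely supported
scalar sequences $a_1,\ldots,a_L$ and $x_1,\ldots,x_L$ with the
following properties.

$(i)$ For all $c\in\C^L$,
$\big\|\sum_jc_ja_j\big\|_{p\to q}\le2\sqrt{p'}\,\|c\|_s$.

$(ii)$ For every $L\times L$ matrix $(c_{ij})$,
\[
\Big\|\Big(\sum_jc_{ij}\,a_j*x_i\Big)_{i=1}^L\Big\|_{q,2}
\ge\frac{L^\gamma}{3}\,\min_i|c_{ii}|\ \|{\mathbf x}\|_{p,2}.
\]
\end{La}

\noindent{\bf Proof:} Let $m_1,\ldots,m_L$ be distinct primes, let $D$
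be their product, and set $\chi_j(n)=e(n/m_j)$. Give
$\{0,\ldots,D-1\}$ the uniform probability. By the Chinese remainder
theorem the $\chi_j$ are then independent. They are also centered, and
hence orthonormal. Define
\[
\kappa_j=D^{-1}\chi_j1_{[0,D)},\quad
a_j=D^{1/p-1/q}\,\tau_{5Dj}(\kappa_j*\kappa_j),\quad
x_j=\chi_j1_{[0,3D)} .
\]

We first prove $(i)$. Let $x$ be finitely supported, and set
\[
v(n)=\Big(\frac1D\sum_{m=0}^{D-1}|x(n-m)|^p\Big)^{1/p}.
\]
Then $\|v\|_p=\|x\|_p$ and $\|v\|_\infty\le D^{-1/p}\|x\|_p$, whence
$\|v\|_q\le D^{1/q-1/p}\|x\|_p$. By H\"older's inequality and
\eqref{khin} with $t=p'$,
\begin{align*}
\Big(\sum_j|(\kappa_j*x)(n)|^2\Big)^{1/2}
&=\sup_{\|d\|_2=1}\Big|\frac1D\sum_{m=0}^{D-1}x(n-m)
\sum_jd_j\chi_j(m)\Big|\\
&\le2\sqrt{p'}\,v(n).
\end{align*}
Since $1/q=1/s+1/2$, it follows that
\begin{equation}\label{analysis}
\Big(\sum_j\|c_j\,\kappa_j*x\|_q^q\Big)^{1/q}
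\le2\sqrt{p'}\,D^{1/q-1/p}\|c\|_s\|x\|_p .
\end{equation}
Next, for scalar sequences $f_1,\ldots,f_L$ and $1\le t\le2$,
\begin{equation}\label{synthesis}
\Big\|\sum_j\tau_{5Dj}(\kappa_j*f_j)\Big\|_t
\le\Big(\sum_j\|f_j\|_t^t\Big)^{1/t}.
\end{equation}
For $t=1$ this holds because $\|\kappa_j\|_1=1$. For $t=2$, Bessel's
inequality for the $\chi_j$ gives
$\sum_j|\sum_m\kappa_j(m)\zeta^m|^2\le1$ when $|\zeta|=1$. Then
\eqref{synthesis} follows from the Cauchy-Schwarz inequality and
Parseval's identity. The Riesz-Thorin theorem gives the other values of
$t$. Taking $t=q$ and $f_j=c_j\,\kappa_j*x$, and using
\eqref{analysis}, we get $(i)$.

For $(ii)$, note that $a_j*x_i$ is supported in $5Dj+[0,5D)$, and that
$(\kappa_i*\kappa_i*x_i)(n)=\chi_i(n)$ for $2D\le n<3D$. So the $i$-th
sequence in $(ii)$ has modulus $|c_{ii}|D^{1/p-1/q}$ on
$5Di+[2D,3D)$. These $L$ intervals are disjoint, and each contains $D$
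integers. The left side of $(ii)$ is therefore at least
$L^{1/q}D^{1/p}\min_i|c_{ii}|$. On the other hand,
$\|{\mathbf x}\|_{p,2}=L^{1/2}(3D)^{1/p}$. \qed

\begin{Pn}\label{interior}
Let $1<p\le q<2$, $k>0$, $r\in\D_k\cap\C^N$ and $\epsilon>0$. Let
$f\ne0$ be a polynomial of degree $d$ in $z_1,\ldots,z_N$. Then some
finite system of degree $d$ satisfies
\[
F_0(h)\le2(1+\epsilon)\sqrt{p'}\,\|f\|_{{\mathbf L}_s(\sigma)}
\qquad\text{and}\qquad G_k(h)\ge\tfrac13|f(r)| .
\]
\end{Pn}

\noindent{\bf Proof:} Let $w^1,\ldots,w^L$ be the $L=Q^N$ points of
$\T^N$ whose coordinates are $Q$-th roots of unity. With the sequences
of Lemma \ref{bank}, set
\[
h(z)=L^{-\gamma}\sum_{j=1}^Lf(\overline{w^j}z)\,a_j .
\]
By part $(i)$ of that lemma,
\[
\|h(z)\|_{p\to q}\le2\sqrt{p'}\,
\Big(\frac1L\sum_j|f(\overline{w^j}z)|^s\Big)^{1/s}.
\]
The mean in parentheses is subharmonic in each variable, so its maximum
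over the closed polydisk is attained on $\T^N$. For $z\in\T^N$ it is a
Riemann sum for $\int|f|^s\,d\sigma$, and it converges to this integral
uniformly in $z$ as $Q\to\infty$. This gives the bound on $F_0(h)$ for
large $Q$.

For the lower bound, use \eqref{sq} with the points $z^i=w^ir\in\D_k$
and the sequences $x_i$ of the lemma. We have
$h(z^i)=\sum_jc_{ij}a_j$ with $c_{ii}=L^{-\gamma}f(r)$, and part $(ii)$
of the lemma applies. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}$(c)$ and $(d)$:} For $p=1$,
part $(c)$ follows from Proposition \ref{edge} and Lemma \ref{glue}.

Let $p>1$, so that $\theta=1$. In Proposition \ref{interior} take
$k=1$, $r\ne0$ and $f(z)=\sum_j\overline{r_j}z_j$. Then
$f(r)=\|r\|_2^2$, while
$\|f\|_{{\mathbf L}_s(\sigma)}\le2\sqrt s\,\|r\|_2$ by \eqref{khin}.
Since $\sum_j(2j)^{-1}$ diverges, $\|r\|_2$ is unbounded on $\D_1$.
Lemma \ref{glue} with $d=1$ now gives $(c)$.

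To prove $(d)$, let $r\in\D_k$, and let $f$ run through the Taylor
polynomials of $\varphi_r^{2/s}$. They converge uniformly on the closed
polydisk, and so $\|f\|_{{\mathbf L}_s(\sigma)}\to1$ and
$f(r)\to K(r)^\gamma$. By Proposition \ref{interior}, the best constant
in \eqref{upper} is at least $K(r)^\gamma/(6\sqrt{p'})$. It remains to
use \eqref{KA}. \qed

\section{Gaussian impulse responses}\label{sec6}

When $\theta=1$, the counterexamples above are Gaussian. When
$0<\theta<1$ they cannot be, as the next result shows. We recall
Grothendieck's inequality \cite[Chapter 1]{DJT}. There is a universal
constant $K_G$ with the following property. If a finite complex matrix
satisfies $\sum_n|\sum_jb_{nj}t_j|\le1$ whenever all $|t_j|\le1$, then
$\sum_n\|\sum_jb_{nj}v_j\|\le K_G$ for all vectors $v_j$ in the unit
ball of a Hilbert space.

\begin{Pn}\label{gauss}
Let $p=1$ or $q=\infty$. Assume that each $h_n$ belongs to $\cH_k$ and
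contains only monomials of degree at most one. Then
\[
F_k^{p,q}(h)\le G_k^{p,q}(h)\le K_G\,F_k^{p,q}(h).
\]
\end{Pn}

\noindent{\bf Proof:} By Corollary \ref{cor} and rescaling, it is
enough to prove the second inequality for $k=0$, $p=1$ and $q<2$. Let
$z^i\in\D^N$ and $\mu_i$ be as in \eqref{p1}. On $\D^N$ write
$h_n(z)=\sum_{j=0}^Nb_{nj}z_j$, with the convention $z_0=1$. Let
$(c_n)$ be nonnegative and finitely supported, with $\|c\|_{q'}\le1$.
Then
\[
\sum_nc_n\Big|\sum_{j=0}^Nb_{nj}t_j\Big|\le F_0^{1,q}(h)
\qquad\text{whenever all }|t_j|\le1 .
\]
Indeed, this holds for $t_0=1$ by continuity, then for $|t_0|=1$ by
homogeneity, and then for $|t_0|\le1$ by convexity. Apply
Grothendieck's inequality to the vectors $v_j=(\mu_i^{1/2}z_j^i)_i$. It
gives
\[
\sum_nc_n\Big(\sum_i\mu_i|h_n(z^i)|^2\Big)^{1/2}\le K_G\,F_0^{1,q}(h).
\]
The supremum over $c$ and formula \eqref{p1} complete the proof. \qed

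\medskip
The statement of \cite[Theorem 3.2]{AL} also includes the absolute
convergence of the series \eqref{system}. The following example shows
that this is not implied by \eqref{ALtest}. The convergence which does
follow is unconditional, as in Lemma \ref{uncond}.

\begin{Pn}
For each $k\in\R$ there is a causal $h$, whose terms are polynomials of
degree at most one, which is BIBO stable in $\cH_k$ and satisfies
$\sum_m\|h_{-m}\lozenge u_m\|_k=\infty$ for some bounded
$\cH_k$-valued input $u$.
\end{Pn}

\noindent{\bf Proof:} By rescaling we take $k=1$. Let
$r=((2j)^{-1/2})_{j=1}^N$ and
\[
h_n^N(z)=\frac1{N\|r\|_2}\sum_{j=1}^Ne(nj/N)\,r_jz_j,\qquad1\le n\le N .
\]
The Cauchy-Schwarz inequality and Parseval's identity give
$\sum_n|h_n^N(z)|\le1$ on $\D_0$. Moreover
$\sum_n\sup_{\D_1}|h_n^N|=\|r\|_2$, which tends to infinity with $N$.
Choose $N_\nu$ for which this sum exceeds $2^\nu$, and let $h$ consist
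of the blocks $2^{-\nu}h^{N_\nu}$, $\nu\ge1$, placed one after the
other. Then $F_0^{\infty,\infty}(h)\le1$, and so $h$ is BIBO stable in
$\cH_1$ by Theorem \ref{main}$(b)$. By \eqref{mult} we have
$\sum_n\|T_{h_n}\|=\infty$. It suffices to choose unit vectors $u_{-n}$
with $\|h_n\lozenge u_{-n}\|_1\ge\|T_{h_n}\|/2$. \qed

\section{The continuous time case}\label{sec7}

Let $h$ be a continuous $\cH_l$-valued function on $\R$. For a
continuous, compactly supported $\cH_k$-valued input $u$, set
\[
y(t)=(h*u)(t)=\int_\R h(t-t')\lozenge u(t')\,dt' .
\]
The integral is taken coefficient by coefficient, that is,
$y_\alpha=\sum_{\beta\le\alpha}h_{\alpha-\beta}*u_\beta$. When $k>l+1$
it coincides with the integral used in \cite{AL}. We define
$G_k^{p,q}(h)$ and $F_l^{p,q}(h)$ as before, with the spaces
${\mathbf L}_p(\R)$ and ${\mathbf L}_q(\R)$ in place of $\ell_p$ and
$\ell_q$, and with continuous compactly supported inputs.

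\begin{Tm}
Parts $(a)$, $(b)$ and $(c)$ of Theorem \ref{main} hold for continuous
time systems with continuous impulse response, with the same thresholds
and the same constants.
\end{Tm}

\noindent{\bf Proof:} We transfer the discrete results in both
directions.

\medskip
STEP 1: {\sl If $G_k^{p,q}\le CF_l^{p,q}$ in discrete time, then the
same holds in continuous time.}

\medskip
Let $\Delta(t)=(1-|t|)_+$. For $\epsilon>0$ define
\[
(J_\epsilon x)(t)=\sum_{m\in\Z}x(m)\Delta(t/\epsilon-m),\quad
(E_\epsilon y)(n)=\frac1\epsilon\int_\R y(t)\Delta(t/\epsilon-n)\,dt .
\]
The integer translates of $\Delta$ sum to one, and each has integral
one. By Jensen's inequality, for every exponent $\rho\in[1,\infty]$ and
for scalar or Hilbert space valued signals,
\[
\|J_\epsilon x\|_{{\mathbf L}_\rho}\le\epsilon^{1/\rho}\|x\|_{\ell_\rho},
\qquad
\|E_\epsilon y\|_{\ell_\rho}\le\epsilon^{-1/\rho}\|y\|_{{\mathbf L}_\rho}.
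\]
The map $x\mapsto E_\epsilon(h*J_\epsilon x)$ is a system of the form
\eqref{system}, with impulse response
\[
h_n^\epsilon=\epsilon\iint h\big(\epsilon(n+a-b)\big)\Delta(a)\Delta(b)
\,da\,db\in\cH_l .
\]
Its frozen gain is at most $\epsilon^{1/p-1/q}F_l^{p,q}(h)$. With
$P_\epsilon=J_\epsilon E_\epsilon$, the discrete inequality therefore
gives
\[
\|P_\epsilon(h*P_\epsilon u)\|_{{\mathbf L}_q(\R,\cH_k)}
\le C\,F_l^{p,q}(h)\,\|u\|_{{\mathbf L}_p(\R,\cH_k)} .
\]
The value $(P_\epsilon g)(t)$ is an average of $g$ over
$[t-2\epsilon,t+2\epsilon]$. As $\epsilon\to0$, each
$P_\epsilon u_\beta$ thus tends to $u_\beta$ uniformly, with supports in
a fixed compact set. Hence each coefficient of $h*P_\epsilon u$, and so
also of $P_\epsilon(h*P_\epsilon u)$, tends locally uniformly to the
corresponding coefficient of $h*u$. The step follows from Fatou's
lemma.

This proves $(b)$, and the inequalities
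$G_k^{p,q}\le F_k^{p,q}\le F_l^{p,q}$ in $(a)$. To get equality in
$(a)$, rescale to $k=0$ and take $u(t)=x(t)\varphi_z$ with $x$ scalar.
Then $\langle y(t),\varphi_z\rangle_0=(h(z)*x)(t)$ by \eqref{cauchy},
and so $F_0^{p,q}(h)\le G_0^{p,q}(h)$.

\medskip
STEP 2: {\sl A discrete counterexample gives a continuous one.}

\medskip
Let $(h_n)$ be as in Theorem \ref{main}$(c)$. Take a nonzero continuous
function $\phi$ with $0\le\phi\le1$, supported in $[0,1/2]$, and set
$\widetilde h(t)=\sum_nh_n\phi(t-n)$. This impulse response is
continuous and causal, and its values are multiples of the $h_n$. For a
scalar input $x$ and $0\le t<1$,
\[
(\widetilde h(z)*x)(t+n)=\sum_mh_{n-m}(z)\,(\phi*x)(t+m).
\]
The number $|(\phi*x)(t+m)|$ is at most the ${\mathbf L}_p$ norm of $x$
on $[t+m-1,t+m]$. For $z\in\D_l$, the displayed sequence therefore has
$\ell_q$ norm at most $\|x\|_{{\mathbf L}_p}$, for each $t$. Hence
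$F_l^{p,q}(\widetilde h)\le1$.

On the other hand, let $(y_n)$ be the discrete response to a finitely
supported input $(u_m)$. The response of $\widetilde h$ to
$\sum_mu_m\phi(t-m)$ is $\sum_ny_n(\phi*\phi)(t-n)$. In both sums the
translates do not overlap. For $k\le l+\theta$ we conclude that
\[
G_k^{p,q}(\widetilde h)\ge
\frac{\|\phi*\phi\|_{{\mathbf L}_q}}{\|\phi\|_{{\mathbf L}_p}}\,
G_k^{p,q}(h)=\infty ,
\]
which proves $(c)$. \qed

\end{document}
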